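# The possible optimal values of Fenchel-Lagrange-type duals in finite and infinite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every dimension of the underlying space, we determine which six real numbers can be the optimal values of a feasible convex problem with closed data, its Lagrange dual and its four Fenchel-Lagrange-type duals. Weak duality is the only restriction if and only if the dimension is at least four. We then consider proper sums of $n$ convex lower semicontinuous functions with finite Fenchel dual value, and the duals that keep one group of summands under a common conjugate. In dimension $d\le n$, some group of $d$ summands closes at least the fraction $1/(n-d+1)$ of the duality gap. For $d\ge2$ both the group size and the fraction are optimal. The values of these duals can be prescribed freely, subject to weak duality, exactly from dimension $n$ on when $n\in\{2,3\}$, and exactly from dimension $n+1$ on when $n\ge4$.

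**Keywords.** Conjugate functions, Fenchel-Lagrange dual, duality gap, directions of recession

**AMS subject classification (2020).** 49N15, 90C25, 52A41

## 1 Introduction

The convex optimization problem

$$(P)\qquad \inf_{\substack{x\in U,\\ g(x)\in -C}} f(x)$$

is built from three pieces of data, and its Lagrangian is a sum of three corresponding functions. Conjugating this sum as a whole gives the Lagrange dual $(D^L)$. Conjugating each summand separately gives a dual $(D)$, and keeping two summands together gives three intermediate duals $(\bar D)$, $(\widetilde D)$ and $(D')$. Such Fenchel-Lagrange-type duals go back to Wanka and Boţ [9]. In [5], Boţ, Grad and Wanka wrote down all four and characterized stable strong and stable total duality for the first three. They also recorded the weak duality inequalities and remarked that the optimal values of $(\bar D)$ and $(\widetilde D)$ are not ordered in general.

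We ask whether weak duality is all that ties the six optimal values together. Under the hypotheses of [5], and for finite values, we answer this in every dimension. In the plane, for instance, $(\bar D)$ never improves on $(D)$, and the Lagrange dual has the same value as the better of $(\widetilde D)$ and $(D')$. One restriction survives in dimension three, and none from dimension four on.

The question also makes sense for sums of $n$ functions, where it concerns how much a dual bound improves when a group of summands is conjugated jointly. In finite dimensions we prove a sharp subadditivity inequality for these improvements. We also find, for each $n$, the least dimension in which they can be prescribed arbitrarily.

The closest earlier results known to us are of three kinds. Examples separating particular dual values appear in [9]. Conditions under which the gap vanishes are given in [3, 5]. Finally, the dimension enters the reduction of constraints via Helly's theorem (see [6, 7]) and the Shapley-Folkman estimates for gaps caused by nonconvexity [2]. These results do not describe which values the duals of a convex problem can take simultaneously.

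Section 2 collects the tools. Section 3 treats $(P)$ and its five duals, Section 4 treats sums of $n$ functions, and Section 5 states what remains open.

## 2 Preliminaries

Let $X\ne\{0\}$ and $Y$ be real separated locally convex spaces, and let $C\subseteq Y$ be a nonempty closed convex cone with dual cone $C^*$. We write $\delta_U$ and $\sigma_U$ for the indicator and support functions of a set $U$. For a function $h$, we denote its conjugate by $h^*$ and its lower semicontinuous hull by $\operatorname{cl}h$. We put $h_U^*=(h+\delta_U)^*$ and $h^+=\max\{h,0\}$, and we use the convention $0\cdot(+\infty)=+\infty$.

As in [5], the *standing hypotheses* on $(P)$ are the following:

- $U\subseteq X$ is closed and convex, and $f:X\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous;
- $g:X\to Y\cup\{\infty_Y\}$ has a closed convex $C$-epigraph $\operatorname{epi}_C(g)=\{(x,y)\in X\times Y:y\in g(x)+C\}$;
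- the set $\mathcal A=U\cap g^{-1}(-C)$ meets $\operatorname{dom}(f)$.

For $\lambda\in C^*$, the function $(\lambda g)$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}(g)$ and $+\infty$ elsewhere. In particular, $(0g)=\delta_{\operatorname{dom}(g)}$.

The Fenchel dual value of proper functions $h_1,\dots,h_r$ is

$$F(h_1,\dots,h_r)=\sup\Big\{-\sum_{j}h_j^*(p_j):\ p_j\in X^*,\ \sum_j p_j=0\Big\}.$$

In this notation the optimal values of the duals from [5] are

$$\begin{aligned}
v(D)&=\sup_{\lambda\in C^*}F\big(f,\delta_U,(\lambda g)\big), & v(\bar D)&=\sup_{\lambda\in C^*}F\big(f,\delta_U+(\lambda g)\big),\\
v(\widetilde D)&=\sup_{\lambda\in C^*}F\big(f+\delta_U,(\lambda g)\big), & v(D')&=\sup_{\lambda\in C^*}F\big(f+(\lambda g),\delta_U\big),\\
v(D^L)&=\sup_{\lambda\in C^*}F\big(f+\delta_U+(\lambda g)\big).
\end{aligned}$$

Replacing two arguments of $F$ by their sum cannot decrease $F$. Hence $v(\bar D)$, $v(\widetilde D)$ and $v(D')$ lie between $v(D)$ and $v(D^L)$. Moreover, $v(D^L)\le v(P)$.

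Let $I=\{1,\dots,n\}$. For proper convex functions $f_1,\dots,f_n$ whose domains have a common point, and for $\emptyset\ne B\subseteq I$, put

$$f_B=\sum_{i\in B}f_i,\qquad w(B)=F\big(f_B,(f_i)_{i\notin B}\big).$$

We call $w$ the *value map* of the family. It is nondecreasing, it equals $w_0=F(f_1,\dots,f_n)$ on singletons, and $w(I)=\inf f_I$. A real-valued map on the nonempty subsets of $I$ is *admissible* if it is nondecreasing and constant on singletons. It is *realized* in $X$ if it is the value map of such a family of lower semicontinuous functions on $X$.

We use the following finite dimensional facts from [8].

- If $h_1,h_2$ are proper and convex and the relative interiors of their domains meet, then $(h_1+h_2)^*$ is the infimal convolution of $h_1^*$ and $h_2^*$ (Theorem 16.4). Merging such arguments therefore leaves $F$ unchanged. We call this the *merging rule*.
- If a proper convex lower semicontinuous $h$ is bounded above on a ray with direction $u\neq0$, then $t\mapsto h(x+tu)$ is nonincreasing for every $x$ (Theorem 8.6). We say that a function with this monotonicity property *recedes along* $u$.
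- If such an $h$ recedes along no $u\ne0$, then $0\in\operatorname{int}\operatorname{dom}(h^*)$ (Theorem 27.1).

**Lemma 1.** *Let $\dim X<\infty$.*

(i) *If $h_1,\dots,h_r$ are proper, convex and lower semicontinuous, their sum $h$ is proper, and $F(h_1,\dots,h_r)<\inf h$, then $h$ recedes along some $u\ne0$.*

(ii) *If $v(D)<v(P)$, then $h=f+\delta_{\mathcal A}$ recedes along some $u\ne0$.*

**Proof.** In both cases $\operatorname{epi}(h^*)$ is the closure of a convex set $E$. In (i), $E=\sum_j\operatorname{epi}(h_j^*)$, by [8, Theorem 16.4]. In (ii), formula (1) of [5] gives

$$E=\operatorname{epi}(f^*)+\operatorname{epi}(\sigma_U)+\bigcup_{\lambda\in C^*}\operatorname{epi}((\lambda g)^*).$$

Suppose that no such $u$ exists. For each $s<\inf h$, the point $(0,-s)$ is then interior to the closure of $E$, so it belongs to $E$. The dual value is thus at least $s$, and there is no gap. □

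We shall factor out such directions, a device used for unattained infima in [1]. Let $\pi:X\to Z=X/\mathbb Ru$ be the quotient map, identify $Z^*$ with $u^\perp$, and put $h^u(\pi x)=\inf_t h(x+tu)$. Then $(h^u)^*=h^*$ on $u^\perp$. If a proper $h$ recedes along $u$, then $h^*(p)<+\infty$ forces $\langle p,u\rangle\le0$. Functionals with this property and zero sum all lie in $u^\perp$. Hence

$$F(h_1,\dots,h_r)=F(h_1^u,\dots,h_r^u) \tag{1}$$

whenever all the $h_j$ recede along $u$ and the left-hand side is finite. In that case each $h_j^u$ has an affine minorant. Note also that $\pi$ commutes with finite intersections of sets $A$ satisfying $A+\mathbb R_+u\subseteq A$.

In examples we compute dual values from the estimates

$$\sum_j\inf(h_j-p_j)\ \le\ F(h_1,\dots,h_r)\ \le\ \liminf_{\nu\to\infty}\sum_j h_j(x_j^\nu). \tag{2}$$

Here $\sum_jp_j=0$, and the *test points* $x_j^\nu$ satisfy $x_j^\nu-x_1^\nu\to0$. The upper estimate follows from the Young-Fenchel inequality.

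Adding a constant to one function shifts all values equally. Composing all data with a continuous linear surjection onto $\mathbb R^d$ preserves them. An example in $\mathbb R^d$ therefore yields one in every $X$ with $\dim X\ge d$.

The examples use two convex lower semicontinuous functions on $\mathbb R^2$:

$$\psi(t,r)=\begin{cases}(1-\sqrt{tr})^+,& t,r\ge0,\\ +\infty,&\text{otherwise,}\end{cases}\qquad \rho(t,r)=\sqrt{t^2+(r^+)^2}-t .$$

They are variants of the classical gap-producing function $e^{-\sqrt{tr}}$ and of Duffin's constraint (see [4, 8]). We have $\psi(t,0)=1$ for $t\ge0$, and $\psi(\nu,r)=0$ for $r\ge1/\nu$. The function $\rho$ is nonnegative and vanishes exactly when $t\ge0\ge r$. It tends to $0$ when $t\to\infty$ with $r$ bounded.

Let $H=\mathbb R^n/\mathbb R(1,\dots,1)$, and let $\chi_B\in H$ be the class of the characteristic vector of $B$. For $i\in S\subseteq I$, define on $\mathbb R\times H$

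$$\psi_{i,S}(t,y)=\psi\Big(t,\sum_{j\in S}(y_i-y_j)\Big).$$

These functions have two properties.

- (α) If $\psi_{i,S}(t,y)$ is finite for all $i\in B$ and $S\ni i$, then $y_i=y_j$ for $i,j\in B$. Hence $\psi_{i,B}(t,y)=1$ for $i\in B$.
- (β) For $i\in B$, the value $\psi_{i,S}(\nu,\chi_B/\nu)$ is $1$ if $S\subseteq B$ and $0$ otherwise.

**Lemma 2.** *Let $w$ be admissible and zero on singletons. In the $(n+1)$-dimensional space $\mathbb R\times\mathbb R\times H$, consider the closed convex sets*

$$A_i=\{(t,s,y):\ s\ge w(S)\,\psi_{i,S}(t,y)\ \text{ for all } S\ni i\}.$$

*Then $f_1=s+\delta_{A_1}$ and $f_i=\delta_{A_i}$, $i\ge2$, have the value map $w$.*

**Proof.** All the $A_i$ contain $(0,w(I),0)$. Fix $B$. By (α), $s\ge w(B)$ on $\bigcap_{i\in B}A_i$. If $1\in B$, take all functionals in (2) to be zero. Otherwise, assign the linear form $s$ to $f_1$, the form $-s$ to $f_B$, and zero to the rest. In both cases the lower estimate is at least $w(B)$.

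For the upper estimate, use the test point $(\nu,w(B),\chi_B/\nu)$ for $f_B$ and $(\nu,w(B),\chi_{\{i\}}/\nu)$ for $f_i$, $i\notin B$. By (β) and the monotonicity of $w$, these points lie in the respective domains. The function values there add up to $w(B)$. □

## 3 Complete characterization of the Fenchel-Lagrange dual values

**Theorem 1.** *Let $a\le c\le e$ be real numbers and $\bar b,\widetilde b,b'\in[a,c]$. There is a problem $(P)$ on $X$ satisfying the standing hypotheses and*

$$\big(v(D),v(\bar D),v(\widetilde D),v(D'),v(D^L),v(P)\big)=(a,\bar b,\widetilde b,b',c,e)$$

*if and only if one of the following holds:*

(i) *$\dim X=1$ and $a=e$;*

(ii) *$\dim X=2$, $\ \bar b=a$, $\ \{\widetilde b,b'\}\subseteq\{a,e\}$ and $c=\max\{\widetilde b,b'\}$;*

(iii) *$\dim X=3$, and $\{\widetilde b,b'\}\cap\{a,c\}\ne\emptyset$ or $(\bar b,c)=(a,e)$;*

(iv) *$\dim X\ge4$, possibly infinite.*

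*Necessity holds for arbitrary $Y$ and $C$. For sufficiency one can take $Y=\mathbb R$ and $C=\mathbb R_+$.*

**Proof.** "$\Rightarrow$" We may assume that $\dim X\le3$ and $a<e$. After a translation, $0\in\mathcal A\cap\operatorname{dom}(f)$. By Lemma 1, $\mathcal A$ contains a ray $\mathbb R_+u$ on which $f$ is bounded above. Thus $f$ and $\delta_U$ recede along $u$. The closed convex set $\operatorname{epi}_C(g)$ contains the ray $\mathbb R_+(u,0)$, so every $(\lambda g)$ recedes along $u$ as well.

Consider the following convex subsets of $Z=X/\mathbb Ru$, all of which contain $0$:

$$S_f=\pi(\operatorname{dom}(f)),\qquad S_U=\pi(U),\qquad S_g=\pi(\operatorname{dom}(g)).$$

We establish four claims about them.

*Claim A. If the intersection of two of these sets has nonempty interior in $Z$, then the dual that merges the corresponding data has the value $a$.*

The intersection of the two domains projects onto a set with nonempty interior, and it contains $\mathbb R_+u$. Its affine hull is therefore $X$, so it has nonempty interior. The merging rule applies for every $\lambda$.

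*Claim B. If $S_f\cap S_U=\{0\}$, then $\widetilde b=e$. If $S_f\cap S_g=\{0\}$, then $b'=e$. If $S_f\cap S_U\cap S_g=\{0\}$, then $c=e$.*

Setting all dual variables to zero gives

$$\widetilde b\ge\inf_Uf,\qquad b'\ge\inf_{\operatorname{dom}(g)}f,\qquad c\ge\inf_{U\cap\operatorname{dom}(g)}f.$$

Under the respective hypothesis, only points of $\mathbb Ru$ contribute to the infimum. It is then at least $\lim_{t\to\infty}f(tu)\ge e$.

*Claim C. If $S_f\cap S_U$ and $S_f\cap S_g$ lie in a common line $L$, then $c=\max\{\widetilde b,b'\}$.*

Take $r>\max\{\widetilde b,b'\}$, $\lambda\in C^*$ and $\varepsilon>0$. We have $\inf_Uf\le\widetilde b<r$. Since $(\lambda g)(0)<\varepsilon$, Lagrange duality under Slater's condition yields

$$\inf\{f(x):(\lambda g)(x)\le\varepsilon\}=\sup_{\tau\ge0}\big[\inf(f+(\tau\lambda g))-\tau\varepsilon\big]\le b'<r.$$

Consequently, the convex sets $\pi(\{f<r\})$, $S_U$ and $\pi(\{(\lambda g)\le\varepsilon\})$ meet pairwise within $L$, the last two at $0$. Three pairwise intersecting intervals have a common point. Since $\pi$ commutes with the intersection in question, some $x\in U$ satisfies $f(x)<r$ and $(\lambda g)(x)\le\varepsilon$. Hence $\inf_U(f+(\lambda g))<r+\varepsilon$, and the claim follows.

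*Claim D. If $\operatorname{cl}S_f\cap\operatorname{cl}S_U\cap\operatorname{cl}S_g=\{0\}$, then $\bar b=a$.*

Because $0$ is feasible, $(\lambda g)_U^*\ge-(\lambda g)(0)\ge0$. Only functionals in $u^\perp$ contribute to $(\bar D)$, so

$$\bar b\le\sup_{p\in u^\perp}\big(-f^*(p)\big)=(\operatorname{cl}f^u)(0).$$

Here $\operatorname{cl}f^u$ is proper, since $a$ is finite. Restricting $(D)$ to $\lambda=0$ and to functionals in $u^\perp$ gives

$$a\ge F(\operatorname{cl}f^u,\delta_{\operatorname{cl}S_U},\delta_{\operatorname{cl}S_g})=(\operatorname{cl}f^u)(0).$$

The equality holds by Lemma 1(i), as the sum of these three functions has domain $\{0\}$. This proves Claim D.

If $\dim X=1$, then $Z=\{0\}$, and Claims A and B give $a=\widetilde b=e$.

If $\dim X=2$, the three sets are intervals. Any two of them either overlap in an interval with nonempty interior or have closures that meet only at $0$. Claims A and B give $\widetilde b,b'\in\{a,e\}$. Claims A and D give $\bar b=a$, and Claim C determines $c$.

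Let $\dim X=3$. If $S_f\cap S_U$ or $S_f\cap S_g$ has nonempty interior, then $a\in\{\widetilde b,b'\}$ by Claim A. Otherwise $\operatorname{cl}S_f\cap\operatorname{cl}S_U$ and $\operatorname{cl}S_f\cap\operatorname{cl}S_g$ also have empty interior, so each lies in a line through $0$. If these lines coincide, Claim C gives $c\in\{\widetilde b,b'\}$. If they differ, the three closures meet only at $0$, and Claims B and D give $(\bar b,c)=(a,e)$.

"$\Leftarrow$" We may assume $a=0$. In each example $g=\rho(t,r)+\delta_G$, where $t$ is the first coordinate, $r$ is an affine function of the other coordinates, and $G$ is closed and convex. The lower estimates use $\lambda=0$, for which $(\lambda g)=\delta_G$. All test points have $t=\nu$ and bounded remaining coordinates, so $\rho$ tends to $0$ along them. It is therefore enough to obtain matching estimates in (2) for the groupings of $f,\delta_U,\delta_G$.

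In case (i), take $f=0$, $U=X$ and $g=0$.

In case (ii), use coordinates $(t,y)$. Take $f=e\,\psi(t,y)$ and $r=y$, and let each of $U,G$ be either $\mathbb R^2$ or $\{y=0\}$. Then $v(P)=e$. A dual that groups $f$ with a set $\{y=0\}$ has the value $e$. Every other dual has the value $0$: use the test point $(\nu,1/\nu)$ for the group containing $f$ and $(\nu,0)$ for the others. The four choices of $(U,G)$ give all tuples in (ii).

For the first alternative in (iii), let $b\in[0,c]$ and use coordinates $(t,s,y)$. Put

$$f=\max\{b\,\psi(t,y),\ s+(c-\bar b)\psi(t,y)\},\qquad r=e-c+\bar b-s,$$

$$M_\pm=\{s\ge\bar b-c+c\,\psi(t,\pm y)\},\qquad N=\{y=0\}.$$

Let one of $U,G$ be $N$ and the other be $M_+$ or $M_-$. Feasibility means $t\ge0$, $y=0$ and $s\ge e-c+\bar b$, so $v(P)=e$. The dual values are as follows.

| Data kept together | Dual value | Coordinate $s$ of the test points |
|---|---|---|
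| none, or $f$ and $M_+$ | $0$ | $\bar b-c$ |
| $f$ and $N$ | $b$ | $\bar b-c$ |
| $M_\pm$ and $N$ | $\bar b$ | $\bar b$ |
| $f$ and $M_-$, or all three | $c$ | $\bar b$ |

The lower estimates use zero functionals, except in the third row, where $f$ receives the form $s$ and the other group receives $-s$. The test points have $y=1/\nu$ for $f$ and $M_+$, alone or together. They have $y=-1/\nu$ for $M_-$ alone, and $y=0$ for every other group. Thus either one of $\widetilde b,b'$ can be made equal to $0$ or $c$, while the other equals the arbitrary number $b$.

For the second alternative in (iii), use coordinates $(t,y_1,y_2)$. Take $r=0$, $U=\{y_1=0\}$, $G=\{y_2=0\}$ and

$$f=\max\{\widetilde b\,\psi(t,y_1),\ b'\psi(t,y_2),\ c\,\psi(t,y_1+y_2)\}.$$

Then $v(D^L)=v(P)=c$. Zero functionals give $v(D)\ge0$, $v(\widetilde D)\ge\widetilde b$ and $v(D')\ge b'$. For the group containing $f$, use the test points $(\nu,1/\nu,1/\nu)$, $(\nu,0,1/\nu)$ and $(\nu,1/\nu,0)$ in turn, and use $(\nu,0,0)$ for the other group. This gives $v(\bar D)\le0$, $v(\widetilde D)\le\widetilde b$ and $v(D')\le b'$.

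In case (iv), apply Lemma 2 with $n=3$ and

$$w(\{2,3\})=\bar b,\quad w(\{1,2\})=\widetilde b,\quad w(\{1,3\})=b',\quad w(I)=c.$$

Take $f=f_1$, $U=A_2$, $G=A_3$ and $r=e-s$. The proof of Lemma 2 gives the five dual values. Feasibility forces $s\ge e$, and $(0,e,0)$ is feasible, so $v(P)=e$. □

*Remark 1.* The dual $(D')$, which [5] mentions only in passing, cannot be omitted from the planar identity

$$v(D^L)=\max\{v(\widetilde D),v(D')\}.$$

Indeed, (ii) allows $\widetilde b=a<b'=e$. The theorem also shows that the six values can be finite and pairwise distinct only from dimension four on.

*Remark 2.* In the version of [5] at our disposal, Example 1 presents planar problems with $v(\widetilde D)<v(\bar D)$ and with $v(\bar D)<v(\widetilde D)$. In both problems $U$ is compact, so by Lemma 1 all six values in fact coincide. By Theorem 1, among problems with finite values the second inequality does occur in the plane, whereas the first occurs exactly from dimension three on. The incomparability stated in Remark 3 of [5] is thus correct, but it requires a third dimension.

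## 4 Optimal values of the duals of sums of $n$ functions

Throughout this section, $f_1,\dots,f_n$ are proper, convex and lower semicontinuous, their domains have a common point, and their value map satisfies $w_0>-\infty$.

**Lemma 3.** *Let $\dim X=d<\infty$, $w_0<w(I)$ and $\varepsilon>0$. There are $\omega\in(w_0-\varepsilon,w_0]$ and convex functions $\varphi_1,\dots,\varphi_n:\mathbb R^{d-1}\to[0,+\infty]$, not necessarily lower semicontinuous, whose domains have a common point and whose value map is $w-\omega$.*

**Proof.** Choose $p_1,\dots,p_n$ with zero sum such that $\omega=-\sum_if_i^*(p_i)>w_0-\varepsilon$. The functions $h_i=f_i-p_i+f_i^*(p_i)$ are nonnegative and have the value map $w-\omega$. By Lemma 1, their sum is bounded on a ray with some direction $u\neq0$. Hence each $h_i$ is bounded on this ray and recedes along $u$.

Put $\varphi_i=h_i^u$. The infima defining these functions are limits as $t\to\infty$, so $(h_B)^u=\varphi_B$ for every $B$. The assertion follows from (1). □

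The next lemma starts from the familiar count of fractional coordinates that underlies the Shapley-Folkman lemma.

**Lemma 4.** *Let $q_0,\dots,q_N\in\mathbb R^m$ have zero sum, and let $j_0,j_1\ge1$ be integers with $j_0+j_1=N-m$. There is $\theta\in[0,1]^{N+1}$ with $\sum_{i=0}^N\theta_iq_i=0$ such that $\theta_1,\dots,\theta_N$ include at least $j_0$ zeros and at least $j_1$ ones.*

**Proof.** Consider the polytope $\Theta=\{\theta\in[0,1]^{N+1}:\sum_i\theta_iq_i=0\}$. At a relative interior point of an $r$-dimensional face, at most $m+r$ coordinates lie in $(0,1)$, because these coordinates can be perturbed subject to only $m$ equations. Thus at least $N-m-r$ of $\theta_1,\dots,\theta_N$ are constantly $0$ or constantly $1$ on that face.

Call a vertex *low* if these $N$ coordinates include at least $j_0$ zeros, and *high* if they include at least $j_1$ ones. By the count for $r=0$, every vertex is low or high. The vertex $(0,\dots,0)$ is low and the vertex $(1,\dots,1)$ is high.

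Suppose that no vertex is both. Since the graph of $\Theta$ is connected, some edge joins a vertex that is not high to a vertex that is not low. On this edge, at most $(j_1-1)+(j_0-1)=N-m-2$ of the $N$ coordinates are constantly $0$ or constantly $1$. This contradicts the count for $r=1$. □

**Theorem 2.** *Let $\dim X=d<\infty$ and $B\subseteq I$, and let $k,l\ge d$ be integers with $k+l=|B|+d-1$. Then $B=B_1\cup B_2$ for some sets with $|B_1|=k$, $|B_2|=l$ and*

$$w(B)+w_0\le w(B_1)+w(B_2).$$

**Proof.** We may assume $w_0<w(I)$. Fix $\varepsilon>0$ and take $\omega,\varphi_1,\dots,\varphi_n$ from Lemma 3. By the definition of the value map, there are $p_i\in\operatorname{dom}(\varphi_i^*)$, $i\notin B$, such that the affine function $\ell=\sum_{i\notin B}(p_i-\varphi_i^*(p_i))$ satisfies

$$\inf(\ell+\varphi_B)>w(B)-\omega-\varepsilon. \tag{3}$$

Let $\emptyset\ne S\subseteq B$ and $\tau\in[0,1]$. In the dual belonging to $S$, assign $\tau p_i$ to each $i\notin B$ and zero to each $i\in B\setminus S$. Since $\varphi_i\ge0$, we have $\varphi_i^*(\tau p_i)\le\tau\varphi_i^*(p_i)$ and $\varphi_i^*(0)\le0$. Therefore

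$$\inf(\tau\ell+\varphi_S)\le w(S)-\omega.$$

Every affine minorant of the finite convex function $\ell^+$ lies below some $\tau\ell$ with $\tau\in[0,1]$. The merging rule then gives $\inf(\ell^++\varphi_S)\le w(S)-\omega$. Choose points $z_S$ with

$$\ell^+(z_S)+\varphi_S(z_S)<w(S)-\omega+\varepsilon. \tag{4}$$

For $i\in B$, let $\widehat\varphi_i$ be the largest convex function satisfying $\widehat\varphi_i(z_S)\le\varphi_i(z_S)$ whenever $i\in S\subseteq B$. It is polyhedral, majorizes $\varphi_i$, and has a compact domain containing $z_B$. Hence $\ell+\sum_{i\in B}\widehat\varphi_i$ attains its minimum at some point $z$. By the polyhedral sum rule [8, Theorem 23.8], there are $q_i\in\partial\widehat\varphi_i(z)$ with $q_0+\sum_{i\in B}q_i=0$, where $q_0$ is the gradient of $\ell$.

Apply Lemma 4 with $m=d-1$, $j_0=l-m$ and $j_1=k-m$. Let $B_1$ arise from $B$ by deleting $j_0$ indices with $\theta_i=0$, and let $B_2$ arise by deleting $j_1$ indices with $\theta_i=1$. These sets cover $B$ and have $k$ and $l$ elements, respectively.

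Summing the subgradient inequalities at $z_{B_1}$ with the weights $\theta_i$ yields

$$\theta_0\ell(z)+\sum_{i\in B}\theta_i\widehat\varphi_i(z)\le\theta_0\ell(z_{B_1})+\sum_{i\in B_1}\theta_i\widehat\varphi_i(z_{B_1})\le\ell^+(z_{B_1})+\varphi_{B_1}(z_{B_1}).$$

The same estimate holds with $1-\theta_i$ and $B_2$ in place of $\theta_i$ and $B_1$. Adding the two estimates and using (3) and (4), we obtain

$$w(B)-\omega-\varepsilon<w(B_1)+w(B_2)-2\omega+2\varepsilon.$$

Thus $w(B)+w_0<w(B_1)+w(B_2)+4\varepsilon$. There are only finitely many pairs $(B_1,B_2)$, so one of them works for arbitrarily small $\varepsilon$. □

Denote by $\gamma_k=\max_{|B|=k}w(B)-w_0$ the best improvement obtainable by grouping $k$ summands. Then $\gamma_n$ is the Fenchel duality gap.

**Corollary 1.** *Let $\dim X=d\le n$. Then*

$$\gamma_{k+l-d+1}\le\gamma_k+\gamma_l\qquad(k,l\ge d,\ \ k+l-d+1\le n), \tag{5}$$

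*and*

$$\gamma_n\le\Big\lceil\frac{n-d+1}{k-d+1}\Big\rceil\gamma_k\qquad(d\le k\le n).$$

*In particular, some group of $d$ summands closes at least the fraction $1/(n-d+1)$ of the gap.*

**Proof.** Theorem 2 gives (5). This says that the nondecreasing function $j\mapsto\gamma_{j+d-1}$ is subadditive on $\{1,\dots,n-d+1\}$, and the second inequality follows by iteration. □

*Example 1.* Let $2\le d\le n$ and $X=\mathbb R\times\mathbb R^{d-1}$. Put $f_i=\delta_{\{y_i\le0\}}$ for $i<d$ and $f_i=\psi(t,y_1+\dots+y_{d-1})$ for $i\ge d$. Then

$$w(B)=\begin{cases}|B|-d+1,&\text{if }\{1,\dots,d-1\}\subseteq B,\\0,&\text{otherwise.}\end{cases}$$

The lower estimates follow from (2) with zero functionals. For the upper ones, let $e_j$ denote the unit vectors of $\mathbb R^{d-1}$. Test the separate indicator functions at $(\nu,0)$ and the separate copies of $\psi$ at $(\nu,e_1/\nu)$. Test $f_B$ at $(\nu,0)$ in the first case, and at $(\nu,e_j/\nu)$, with $j<d$ and $j\notin B$, in the second.

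Hence $\gamma_k=(k-d+1)^+$. All the inequalities (5) are equalities, and no group of fewer than $d$ summands gives any improvement.

Corollary 1 imposes no restriction when $d\ge n$, so one might expect all admissible maps to be realized in $\mathbb R^n$. This holds only for $n\le3$.

**Theorem 3.** *Let $n\ge2$. Every admissible map is realized in $X$ if and only if*

$$\dim X\ge\begin{cases}n,&\text{for }n\in\{2,3\},\\ n+1,&\text{for }n\ge4.\end{cases}$$

**Proof.** "$\Rightarrow$" If $\dim X<n$, Corollary 1 excludes the map that equals $1$ on $I$ and $0$ elsewhere. It remains to consider $\dim X=n\ge4$. Suppose that the map

$$w_0=0,\qquad w(B)=1\quad(2\le|B|\le n-1),\qquad w(I)=2n$$

is realized. Lemma 3 provides $\omega\in(-1,0]$ and functions $\varphi_i\ge0$ on $\mathbb R^{n-1}$. By (2), $\inf\varphi_{I\setminus\{j\}}\le1-\omega<2$. Choose points $z_j$ with $\varphi_i(z_j)<2$ for all $i\ne j$.

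The points $z_1,\dots,z_n$ are affinely independent. Otherwise, as in Radon's proof of Helly's theorem, two disjoint subfamilies would have a common point in their convex hulls. Every index $i$ is absent from one of these subfamilies, so all the $\varphi_i$ would be smaller than $2$ at that point. This contradicts $\inf\varphi_I=2n-\omega\ge2n$. We may therefore describe a point $\xi\in\mathbb R^{n-1}$ by its barycentric coordinates $(\xi_1,\dots,\xi_n)$.

Let $T_i=\operatorname{cl}\operatorname{dom}(\varphi_i)$ and $T=\bigcap_iT_i\neq\emptyset$. For $i\neq j$ we have $w(\{i,j\})>w_0$, so the merging rule shows that $T_i\cap T_j$ has empty interior. Consequently,

$$\text{no subset of }T_i\text{ with nonempty interior is covered by the }T_j,\ j\ne i. \tag{6}$$

We show that $T$ is a singleton. For $\xi\in T$, let $\Delta_i(\xi)$ be the convex hull of $\xi$ and the points $z_j$, $j\ne i$. This set lies in $T_i$, and it has nonempty interior when $\xi_i\ne0$. Moreover,

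$$\operatorname{conv}\{\xi,z_1,\dots,z_n\}=\bigcup_{j:\,\xi_j>0}\Delta_j(\xi). \tag{7}$$

To see this, write the coordinate vector of a point on the left as $s\xi+\eta$, with $s\ge0$, $\eta\in\mathbb R^n_+$ and $s$ maximal. Then $\eta_j=0$ for some $j$ with $\xi_j>0$, and the point lies in $\Delta_j(\xi)$.

If $\xi_i<0$, then by (7) the set $\Delta_i(\xi)$ violates (6). Hence $T\subseteq\operatorname{conv}\{z_1,\dots,z_n\}$. Suppose that $\xi,\xi'\in T$ are distinct, and choose $i$ with $\xi_i'>\xi_i\ge0$. The set

$$\{\zeta\in\Delta_i(\xi'):\zeta_i>\xi_i\}$$

has nonempty interior, lies in $\operatorname{conv}\{z_1,\dots,z_n\}$ and misses $\Delta_i(\xi)$. By (7) it also violates (6). Thus $T$ consists of a single point $z$.

Passing to lower semicontinuous hulls does not change conjugates, and $\operatorname{cl}\varphi_B+\sum_{i\notin B}\operatorname{cl}\varphi_i$ has domain $\{z\}$. Lemma 1(i) therefore gives

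$$w(B)-\omega=(\operatorname{cl}\varphi_B)(z)+\sum_{i\notin B}(\operatorname{cl}\varphi_i)(z)\qquad(\emptyset\neq B\subseteq I). \tag{8}$$

The function $\operatorname{cl}\varphi_{\{1,2\}}+\operatorname{cl}\varphi_{\{1,3\}}+\operatorname{cl}\varphi_{\{2,3\}}$ is a lower semicontinuous minorant of $2\varphi_{\{1,2,3\}}$, so it is at most $2\operatorname{cl}\varphi_{\{1,2,3\}}$. By (8),

$$w(\{1,2\})+w(\{1,3\})+w(\{2,3\})\le2w(\{1,2,3\})+w_0.$$

Since $n\ge4$, this reads $3\le2$, a contradiction.

"$\Leftarrow$" We may assume $w_0=0$. Lemma 2 settles $n\ge4$, and a multiple of Example 1 settles $n=2$. For $n=3$, put

$$\mu_i=w(I)-w(I\setminus\{i\})\ge0,\qquad \kappa=w(I)-\mu_1-\mu_2-\mu_3.$$

Suppose first that $\kappa\le0$. Choose numbers $\eta_{i,I}\in[0,\mu_i]$ with sum $w(I)$. Each pair $S$ satisfies $\sum_{i\in S}\eta_{i,I}\ge w(S)$, so we can choose $\eta_{i,S}\in[0,\eta_{i,I}]$, $i\in S$, with sum $w(S)$. Put $\eta_{i,\{i\}}=0$, and define on $\mathbb R\times H\cong\mathbb R^3$

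$$f_i=\max_{S\ni i}\ \eta_{i,S}\,\psi_{i,S}.$$

Use (2) with zero functionals and with the test point $(\nu,\chi_S/\nu)$ for each group $S$. By (α) and (β), the dual belonging to $B$ has the value $\sum_{i\in B}\eta_{i,B}=w(B)$.

Suppose now that $\kappa>0$. In coordinates $(t,s,y)\in\mathbb R^3$, let

$$A_1=\{s\ge\psi(t,y)\},\qquad A_2=\{s\ge\psi(t,-y)\},\qquad A_3=\{y=0\},$$

$$f_i=\kappa s/3+\mu_i\psi(t,1-s)+\delta_{A_i}.$$

Any two of the domains meet exactly where $t\ge0$, $s=1$ and $y=0$. Assign the form $\kappa s/3$ to each $i\notin B$. For $|B|\ge2$ this gives the lower estimate $\kappa+\sum_{i\in B}\mu_i=w(B)$, and for $B=\{1\}$ it gives $0$.

Put $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,-1,0)$. For $|B|\ge2$, the test points $(\nu,1,0)$ for $f_B$ and $(\nu,1-1/\nu,\epsilon_i/\nu)$ for $i\notin B$ give the matching upper estimate. For $w_0$, use the test points $(\nu,0,\epsilon_i/\nu)$. □

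*Remark 3.* One can also form several groups at once, attaching to a partition $\mathcal P$ of $I$ the value $F((f_B)_{B\in\mathcal P})$. If $\dim X\ge n(n+1)/2$, every real function $W$ of partitions that is nondecreasing under coarsening arises in this way.

To see this, use the variables $t\in\mathbb R$, $y\in H$ and one variable $s_{ij}$ for each unordered pair. Let $E(\mathcal P)$ be the set of pairs contained in a block of $\mathcal P$, and let $M=\max W-\min W$. Put

$$A_i=\{s_{ij}\ge\psi(t,y_i-y_j)\ \text{ for all } j\ne i\},\qquad \ell_{\mathcal P}=W(\mathcal P)+M\sum_{ij\in E(\mathcal P)}(s_{ij}-1).$$

Take $f_1=\max_{\mathcal Q}\ell_{\mathcal Q}+\delta_{A_1}$ and $f_i=\delta_{A_i}$ for $i\ge2$.

On $\operatorname{dom}(f_B)$ we have $s_{ij}\ge1$ for all pairs in $B$. Assign the form $-M\sum_{\{i,j\}\subseteq B}s_{ij}$ to each block $B\not\ni1$, and the negative of their sum to the remaining block. Since $f_1\ge\ell_{\mathcal P}$, the lower estimate in (2) is at least $W(\mathcal P)$. For the upper estimate, test each block $B$ at $t=\nu$ and $y=\chi_B/\nu$, with $s$ the characteristic vector of $E(\mathcal P)$. There $\ell_{\mathcal Q}=W(\mathcal Q)\le W(\mathcal P)$ if $\mathcal Q$ refines $\mathcal P$, and $\ell_{\mathcal Q}\le W(\mathcal Q)-M\le W(\mathcal P)$ otherwise.

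## 5 Conclusions and future research

Under the hypotheses of [5], the possible finite optimal values of $(P)$ and its five duals are now known in every dimension. Relations beyond weak duality exist exactly in dimensions one, two and three, and they hold regardless of the space in which the constraint function takes its values. For sums of $n$ functions with finite Fenchel dual value, we have obtained a sharp estimate for the effect of grouping summands in finite dimensions. We have also found the exact dimension from which weak duality is the only relation among the duals with one group.

Two questions remain open. For duals with several groups and $n\ge4$, Theorem 3 and Remark 3 place the corresponding dimension between $n+1$ and $n(n+1)/2$, and we do not know its order of growth. Nor do we have a complete description, like that of Theorem 1, of the value maps realized in $\mathbb R^d$ for general $n$ below the threshold of Theorem 3.
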